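\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}

\title{Chaos in the time-change representation of a periodically forced scalar diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the equation $X_t=x+\int_0^t b(X_s)ds+B(\int_0^t c(s)a(X_s)ds)$, solved for all $x$ with the same Brownian path $B$. The functions $a,b$ are smooth with bounded derivatives, $a$ lies between two positive constants and $b'\leq-\kappa<0$. We ask whether this contracting drift makes the solution stable in $x$, uniformly in time, as it does for the It\^o equation. The answer is yes if $c\equiv1$. It is no if $c(t)=\eps+\cos^2(\pi t)$, $a$ is not constant and $\eps$ is small. In that case the clocks of two distinct solutions separate like $\sqrt t$, and their values at integer times are asymptotically independent. The Lyapunov exponent is positive and of order $\ln(1/\eps)$. It is equivalent to $\frac14\ln(1/\eps)$ when $a$ is constant on no interval.
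\end{abstract}

\section{Introduction}

Given a standard Brownian motion $B$, a drift $b$ and two positive functions $a$ and $c$, consider the equation
\begin{equation}\label{eq:tc}
X^x_t=Y^x_t+B(\Lambda^x_t),\qquad Y^x_t:=x+\int_0^t b(X^x_s)ds,\qquad \Lambda^x_t:=\int_0^t c(s)a(X^x_s)ds.
\end{equation}
We call $\Lambda^x$ the \emph{clock} of $X^x$. This is the time-change representation \cite[Chapter 6]{EK} of the diffusion
\begin{equation}\label{eq:ito}
dX_t=b(X_t)dt+\sqrt{c(t)a(X_t)}\,dW_t.
\end{equation}
The two equations give the same law to each solution, but they couple different initial conditions in different ways. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $a,b:\R\to\R$ are smooth and each of their derivatives of order at least one is bounded. Moreover, $0<a_-\leq a\leq a_+$ and $b'\leq-\kappa<0$ for some constants $a_-,a_+,\kappa$.
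\end{assumption}

An example is $b(x)=-x$, $a(x)=2+\sin x$. Two solutions of \eqref{eq:ito} driven by the same $W$ remain ordered, so their mean distance is at most $e^{-\kappa t}|x-\ov x|$, whatever $a$ and $c$ are. Two lines of work bear on the corresponding question for \eqref{eq:tc}.

On the one hand, Chevallier \cite{Che}, building on Kurtz \cite[Lemma 3.2]{Kur}, controls the increments of $B$ over all time horizons. Put $w(t,h):=(h(1+\ln\frac th+\frac12|\ln t|))^{1/2}$ for $h\leq t$ and $w(t,h):=w(t,t)$ for $h>t$. By \cite[Corollary 1]{Che}, there is a random variable $M_B$, whose square has an exponential moment, such that
\begin{equation}\label{eq:modulus}
|B_r-B_{r'}|\leq M_B\,w(t,h)\quad\text{whenever } r,r'\leq t \text{ and } |r-r'|\leq h.
\end{equation}
For two solutions with the same coefficients, the resulting stability inequality \cite[Proposition 3]{Che} reads
\begin{equation}\label{eq:che}
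|X^x_t-X^{\ov x}_t|\leq 1+2e^{2L_bt}\left[|x-\ov x|+M_B^2\,w(tK_\sigma,tL_\sigma)^2\right],
\end{equation}
where $L_b$ and $L_\sigma$ are Lipschitz constants in space for $b$ and $ca$, and $K_\sigma$ bounds $ca$. This inequality does not use the sign of $b'$, and its right-hand side does not vanish with $|x-\ov x|$.

On the other hand, the analogue of \eqref{eq:tc} for jump processes is used in simulation, under the name of common reaction path coupling \cite{RSK}. Anderson \cite{And} argues, heuristically and numerically, that two chains with \emph{different} parameters decouple, because their clocks run at different mean speeds. For equal parameters and a related coupling, synchronization up to a time shift is proved in \cite{EOUW} for a birth-death process started from points at even distance.

Our question is whether a contracting drift makes \eqref{eq:tc} stable in $x$, uniformly in time. If $a$ is constant, the clocks coincide and $|X^x_t-X^{\ov x}_t|\leq e^{-\kappa t}|x-\ov x|$. If $c$ is constant, the answer is still yes (Proposition \ref{prop:stable}). Our main result says that, for every non-constant $a$, a deep enough sinusoidal modulation of the noise produces chaos. Since $B$ is not differentiable, the Lyapunov exponent is defined through the pair $(\Lambda^x,Y^x)$, which is differentiable in $x$ and determines $X^x$.

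\begin{theorem}\label{thm}
Under Assumption \ref{ass}, suppose that $a$ is not constant and that $c(t)=\eps+\cos^2(\pi t)$ with $0<\eps\leq1$.
\begin{enumerate}
\item[(i)] There is a real number $\lambda(\eps)$ such that, for every $x$, almost surely,
$t^{-1}\ln|\partial_x(\Lambda^x_t,Y^x_t)|\to\lambda(\eps)$ as $t\to\infty$. It satisfies
\[
0<\liminf_{\eps\to0}\frac{\lambda(\eps)}{\ln(1/\eps)}\leq\limsup_{\eps\to0}\frac{\lambda(\eps)}{\ln(1/\eps)}\leq\frac14.
\]
If $a$ is constant on no interval, then $\lambda(\eps)\sim\frac14\ln(1/\eps)$ as $\eps\to0$.
\item[(ii)] There is $\eps_0=\eps_0(a,b)>0$ such that, for $\eps\leq\eps_0$ and all $x\neq\ov x$,
\[
\lim_{\eta\to0}\ \liminf_{t\to\infty}\ \P\left(\eta\sqrt t\leq|\Lambda^x_t-\Lambda^{\ov x}_t|\leq\eta^{-1}\sqrt t\right)=1.
\]
\item[(iii)] For all $K,\gamma>0$ there is $\eps_1=\eps_1(a,b,K,\gamma)>0$ such that, for $\eps\leq\eps_1$ and every $x$,
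\[
\sup_{t\geq0,\ 0<y\leq1}\frac{|X^{x+y}_t-X^x_t|}{e^{Kt}y^\gamma}=\infty\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Item (ii) implies that solutions started from distinct points, however close, are asymptotically independent along integer times (Corollary \ref{cor:indep}). Item (iii) limits any improvement of \eqref{eq:che}. The constants $L_b,L_\sigma,K_\sigma$ can be chosen independently of $\eps$. Hence there is no bound $\Xi e^{Kt}|x-\ov x|^\gamma$ with $\Xi$ finite and with $K,\gamma$ determined by these constants, even for smooth elliptic coefficients and a contracting drift.

The mechanism is as follows. A difference of clocks displaces one solution from the other by an increment of $B$. This increment normally oscillates and averages out. When $c$ is small it is almost frozen, and the drift turns it into a lasting displacement. When $c$ is large again, $a$ turns this displacement into a new and larger difference of clocks.

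This is akin to shear-induced chaos \cite{LY}, which was proved for certain planar oscillators in \cite{ELR,CE,Bax}. To our knowledge it has not been noticed for the time-change representation of a scalar diffusion. Several ideas in the proof come from elsewhere. Noise is used to keep a tangent vector away from the contracting direction of a large matrix, as in \cite{BXY}. The passage from a positive exponent to repulsion from the diagonal, and then to diffusive separation, follows the strategy of \cite{BS,DKK}. Lemma \ref{lem:atom} starts from the stratification method \cite{DLS}. No result of these works is needed, and no hypoellipticity or controllability condition is assumed.

Section \ref{sec:lag} reduces the comparison of two solutions to a planar differential equation. Section \ref{sec:stable} treats the case $c\equiv1$. Two consequences of Theorem \ref{thm} are drawn in Section \ref{sec:appli}, and its proof occupies Section \ref{sec:proof}.

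\section{About the lag between two solutions}
\label{sec:lag}

From now on, either $c\equiv1$ or $c(t)=\eps+\cos^2(\pi t)$ with $0<\eps\leq 1$. We drop the superscript $x$ and mark with a bar the objects attached to $\ov x$. The augmented filtration of $B$ is denoted by $(\mathcal G_r)$.

\begin{proposition}\label{prop:wp}
Equation \eqref{eq:tc} has exactly one solution for every continuous path $B$, and $(\Lambda^x_t,Y^x_t)$ is $C^1$ in $(t,x)$. Each $\Lambda_t$ is a $(\mathcal G_r)$-stopping time, and $X$ solves \eqref{eq:ito} for a Brownian motion $W$ of the filtration $\mathcal F_t:=\mathcal G_{\Lambda_t}$.
\end{proposition}
\begin{proof}
Let $T$ be the inverse function of $\Lambda$ and $Z:=X\circ T$. Then \eqref{eq:tc} is equivalent to
\begin{equation}\label{eq:TZ}
T_r=\int_0^r\frac{ds}{c(T_s)a(Z_s)},\qquad Z_r=x+\int_0^r\frac{b(Z_s)}{c(T_s)a(Z_s)}ds+B_r.
\end{equation}
This is an ordinary differential equation for $(T,Z-B)$, whose field is smooth in the unknown and has linear growth. Its solution is unique, global, adapted and $C^1$ in $(r,x)$, and $dT/dr$ lies between two positive constants. The first claim follows by inversion, and $\{\Lambda_t\leq r\}=\{T_r\geq t\}\in\mathcal G_r$. Finally, $B(\Lambda_t)$ is an $(\mathcal F_t)$-martingale with bracket $\Lambda_t$, so that $W:=\int(ca(X))^{-1/2}dB(\Lambda)$ is a Brownian motion.
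\end{proof}

We use some standard facts about \eqref{eq:ito}, in which the value $\eps=0$ is also allowed. Its transition operators satisfy
\begin{equation}\label{eq:lip}
\operatorname{Lip}(P_{s,t}f)\leq e^{-\kappa(t-s)}\operatorname{Lip}(f).
\end{equation}
Put $X_n^*:=\sup_{[n,n+1]}|X|$. Since $2xb(x)\leq-\kappa x^2+C$, there are constants $V\geq1$ and $C_j$, independent of $\eps$, such that
\begin{equation}\label{eq:mom}
\E_x[X_1^2]\leq e^{-\kappa}x^2+(1-e^{-\kappa})V,\qquad \sup_n\E_x[(X_n^*)^j]\leq C_j(1+|x|)^j.
\end{equation}
Let $\psi(x):=\int_0^xa^{-1/2}$. If $c>0$ on $[0,t_1]$, Girsanov's theorem shows that the law of $\psi(X)$ on $[0,t_1]$ is equivalent to that of the Gaussian process $\psi(x)+\int\sqrt c\,dW$. In particular, the law of $X$ has full support among continuous paths issued from $x$. For $\eps>0$, it follows that the chain $(X_n)_{n\in\mathbb N}$ has a unique invariant law $\mu$, that $\mu$ is equivalent to Lebesgue measure and has a second moment, and that
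\begin{equation}\label{eq:mix}
|P_{0,n}f(x)-\mu(f)|\leq C\operatorname{Lip}(f)e^{-\kappa n}(1+|x|).
\end{equation}

Two solutions are best compared when their clocks show the same reading. Define the \emph{lag} $S$ and the \emph{gap} $D$ by
\begin{equation}\label{eq:defSD}
\ov\Lambda_{t+S_t}=\Lambda_t,\qquad D_t:=\ov X_{t+S_t}-X_t=\ov Y_{t+S_t}-Y_t.
\end{equation}
Then $(S_0,D_0)=(0,\ov x-x)$, and differentiation gives
\begin{equation}\label{eq:SD}
\dot S=\rho-1,\qquad \dot D=\rho\,b(X+D)-b(X),\qquad \rho:=\frac{c(t)\,a(X)}{c(t+S)\,a(X+D)}.
\end{equation}
This equation is driven by the path $X$ alone. It has a unique global solution for every $(S_0,D_0)\in\R^2$, it is invariant under $S\mapsto S+1$, and the points of $\Z\times\{0\}$ are equilibria.

Put $m:=\dot c/c$ and $\ell:=a'/a$. The linearization of \eqref{eq:SD} at the origin is
\begin{equation}\label{eq:uv}
\frac{d}{dt}\begin{pmatrix}u\\v\end{pmatrix}=A(t,X_t)\begin{pmatrix}u\\v\end{pmatrix},\qquad
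A:=\begin{pmatrix}-m&-\ell\\-mb&b'-b\ell\end{pmatrix}.
\end{equation}
We denote its propagator by $J_{s,t}$ and write $J_t:=J_{0,t}$. We also use the coordinates
\[
p:=-c(t)a(X)u,\qquad q:=v-b(X)u,
\]
in which the propagator is denoted by $\hat J_{s,t}$. Differentiating \eqref{eq:defSD} in $\ov x$ shows that $\partial_x(\Lambda_t,Y_t)=(p_t,q_t)$ when $(u_0,v_0)=(0,1)$. By It\^o's formula, with $\alpha:=a'/\sqrt a$, $\beta:=b'/\sqrt a$ and all functions of space evaluated at $X_t$,
\begin{equation}\label{eq:pq}
\begin{cases}
dp=c\left(a'q+\frac12a''p\right)dt+c^{1/2}\alpha\,p\,dW,\\[2pt]
dq=\left(b'q+\frac12b''p\right)dt+c^{-1/2}\beta\,p\,dW.
\end{cases}
\end{equation}
The factor $c^{-1/2}$ is the source of the instability.

\begin{proposition}\label{prop:apriori}
Let $c(t)=\eps+\cos^2(\pi t)$. There is a constant $C$, independent of $\eps$, such that for all $n\in\mathbb N$, $t\in[n,n+1]$ and all unit vectors $e$,
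\[
\big|\ln|J_{n,t}e|\big|\leq C\left(1+\ln(1/\eps)+X_n^*\right).
\]
\end{proposition}
\begin{proof}
Let $b^*:=1+\sup_{[n,n+1]}|b(X)|$. For the norm $b^*|u|+|v|$, the operator norm of $A(t,X_t)$ is at most $2|m(t)|+Cb^*$. Since $\int_0^1|m|=2\ln(1+1/\eps)$, Gronwall's lemma, applied forward and backward in time, gives the claim.
\end{proof}

\section{Stability inequality in the homogeneous case}
\label{sec:stable}

Without forcing, the clocks stay at a bounded distance from each other. Then \eqref{eq:modulus} gives an inequality which has no exponential weight and vanishes with $|x-\ov x|$.

\begin{proposition}\label{prop:stable}
Let $c\equiv1$. There is a constant $C=C(a,b)$ such that $\Theta:=\sup_{t\geq0}|\Lambda_t-\ov\Lambda_t|$ satisfies $\E[\Theta]\leq C|x-\ov x|$. Moreover, for all $t>0$,
\[
|X_t-\ov X_t|\leq e^{-\kappa t}|x-\ov x|+2M_B\,w(a_+t,\Theta)\quad\text{and}\quad
\E|X_t-\ov X_t|\leq e^{-\kappa t}|x-\ov x|+C|x-\ov x|^{1/2}.
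\]
\end{proposition}
\begin{proof}
Assume that $x>\ov x$. By \eqref{eq:TZ}, $Z-B$ and $\ov Z-B$ solve the same scalar equation, so $Z\geq\ov Z$. Let $\varrho$ be the probability density proportional to $\exp(2\int_0^zb/a)$, let $z_0$ be its mean, and let $\phi$ satisfy
\[
\phi'(z)=\frac{2}{\varrho(z)}\int_z^\infty(y-z_0)\varrho(y)dy=\frac{2}{\varrho(z)}\int_{-\infty}^z(z_0-y)\varrho(y)dy.
\]
Then $\phi'\geq0$ and $\frac12\phi''+\frac ba\phi'=z_0-z$. For large $|y|$, $\varrho$ is monotone and $|y-z_0|\varrho\leq C|\varrho'|$, so $\phi'$ is bounded. It\^o's formula gives
\[
\E\int_0^r(Z_s-\ov Z_s)ds=\phi(x)-\phi(\ov x)-\E[\phi(Z_r)-\phi(\ov Z_r)]\leq\|\phi'\|_\infty(x-\ov x).
\]
Since $\Theta\leq a_+\sup_r|T_r-\ov T_r|\leq a_+\operatorname{Lip}(1/a)\int_0^\infty(Z_s-\ov Z_s)ds$, the first claim follows.

Next, put $\Gamma_t:=B(\Lambda_t)-B(\ov\Lambda_t)$. The difference $y=Y-\ov Y$ solves $\dot y=-\kappa_t(y+\Gamma)$ for some $\kappa_t\in[\kappa,\|b'\|_\infty]$. Hence
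\[
|X_t-\ov X_t|\leq e^{-\kappa t}|x-\ov x|+|\Gamma_t|+\int_0^t\kappa_s\,e^{-\int_s^t\kappa_rdr}|\Gamma_s|ds.
\]
The kernel in the integral has mass at most one, so \eqref{eq:modulus} gives the pathwise bound. This kernel is also at most $\|b'\|_\infty e^{-\kappa(t-s)}$, and $\E[\Gamma_s^2]=\E|\Lambda_s-\ov\Lambda_s|\leq\E[\Theta]$ because both clocks are stopping times. This gives the bound in mean.
\end{proof}

\section{Applications of the separation of the clocks}
\label{sec:appli}

In this section, the assumptions of Theorem \ref{thm} hold and $\eps\leq\eps_0$.

\subsection{Asymptotic independence}

\begin{corollary}\label{cor:indep}
If $x_1,\dots,x_d$ are distinct, then $(X^{x_1}_n,\dots,X^{x_d}_n)$ converges in law to $\mu^{\otimes d}$ as the integer $n$ tends to infinity.
\end{corollary}
\begin{proof}
By multilinearity, it suffices to prove that $\E\prod_if_i(X^{x_i}_n)\to0$ for every $d$ and all Lipschitz functions $f_i$ with $|f_i|\leq1$ and $\mu(f_i)=0$. Fix an integer $l$ and define
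\[
E_i:=\{\Lambda^{x_i}_{n-l}>\Lambda^{x_j}_n\text{ for all }j\neq i\}.
\]
These events are disjoint. Since $\Lambda^{x_i}_n-\Lambda^{x_i}_{n-l}\leq2a_+l$, Theorem \ref{thm}(ii) shows that the probability of their union tends to one. The variable $\one_{E_i}\prod_{j\neq i}f_j(X^{x_j}_n)$ is measurable with respect to $\mathcal G$ at the stopping time $\Lambda^{x_i}_{n-l}$. Given this $\sigma$-field, the mean of $f_i(X^{x_i}_n)$ is $P_{0,l}f_i(X^{x_i}_{n-l})$ by Proposition \ref{prop:wp}. Thus \eqref{eq:mom} and \eqref{eq:mix} give $\limsup_n|\E\prod_if_i(X^{x_i}_n)|\leq Ce^{-\kappa l}$, and $l$ is arbitrary.
\end{proof}

In particular, $\liminf_n\E|X^x_n-X^{\ov x}_n|\geq\iint|y-y'|\mu(dy)\mu(dy')>0$ for all $x\neq\ov x$, in contrast with Proposition \ref{prop:stable}.

\subsection{Equilibrium from a single Brownian path}

The It\^o flow gathers a cloud of initial conditions around one random point. The time-change flow spreads it according to the equilibrium law.

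\begin{corollary}
Let $\nu$ be a probability measure without atoms and let $f$ be bounded and continuous. Then $\int f(X^x_n)\nu(dx)\to\mu(f)$ in $L^2$.
\end{corollary}
\begin{proof}
We may assume that $\mu(f)=0$. The second moment is $\iint\E[f(X^x_n)f(X^{\ov x}_n)]\nu(dx)\nu(d\ov x)$. The diagonal is $\nu^{\otimes2}$-negligible, so Corollary \ref{cor:indep} and dominated convergence apply.
\end{proof}

\section{Proof of Theorem \ref{thm}}
\label{sec:proof}

Throughout this section, $a$ is not constant and $c(t)=\eps+\cos^2(\pi t)$. The value $\eps=0$ serves as a limit in \eqref{eq:ito}, \eqref{eq:uv} and \eqref{eq:pq}.

\subsection{A non-degeneracy lemma}

The first lemma says that the tangent vector avoids any line chosen by the future.

\begin{lemma}\label{lem:atom}
Let $\eps\geq0$ and $t_1>0$ be such that $c>0$ on $[0,t_1]$. Let $x\in\R$ and $e\in\R^2\setminus\{0\}$. Let $\Pi$ be an almost surely non-zero linear form on $\R^2$, measurable with respect to $(X_t)_{t\geq t_1}$. Then $\Pi(J_{t_1}e)\neq0$ almost surely on the event that $a(X_t)$ is not constant on $[0,t_1]$.
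\end{lemma}
\begin{proof}
Write $\zeta_t=(u_t,v_t):=J_te$ and view $f:=\Pi(\zeta_{t_1})$ as a function of $\Pi$ and of $\omega:=(\psi(X_t))_{t\leq t_1}$. By the Markov property, the law of $(\omega,\Pi)$ is equivalent to a measure of the form $Q=Q_0(d\omega)\,\nu(\omega_{t_1},d\Pi)$, where $Q_0$ is the Gaussian law of Section \ref{sec:lag}. Let $\varphi$ be smooth with compact support in $(0,t_1)$. By the Cameron--Martin theorem, $Q$ is quasi-invariant under the translations $\omega\mapsto\omega+y\varphi$. The function $f$ is $C^1$ along these lines, with derivative
\[
\partial_\varphi f=\int_0^{t_1}\Pi\big(J_{t,t_1}\,\partial_xA(t,X_t)\,\zeta_t\big)\sqrt{a(X_t)}\,\varphi(t)dt.
\]
The set $\{f=0,\ \partial_\varphi f\neq0\}$ meets each line in a countable set. It is therefore negligible, by Fubini's theorem and quasi-invariance.

Let $\varphi$ range over a countable family dense in $L^1$. Almost surely on $\{f=0\}$ and for all $t\le t_1$, the non-zero form $\Pi\circ J_{t,t_1}$ then vanishes at both $\zeta_t$ and $\partial_xA(t,X_t)\zeta_t$. These two vectors are thus collinear, that is,
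\begin{equation}\label{eq:col}
m(t)\,b'(X_t)\,u_t^2=(b'-b\ell)'(X_t)\,u_tv_t+\ell'(X_t)\,v_t^2,\qquad 0\leq t\leq t_1.
\end{equation}
We show that \eqref{eq:col} almost surely fails when $a(X)$ is not constant.

If $u\equiv0$, then $v$ never vanishes and \eqref{eq:uv} gives $a'(X)\equiv0$, so that $a(X)$ is constant. Hence $u\neq0$ on some interval $[t_0,t_0')\subset(0,t_1)$ with $t_0$ rational. On this interval, $z:=v/u$ is $C^1$ and
\[
\dot z=m(z-b)+(b'-b\ell)z+\ell z^2.
\]
Let $y:=X_{t_0}$ and $\mathcal Z:=\{t\in[t_0,t_0'):X_t=y\}$. By the equivalence with $Q_0$, almost surely and for all rational $t_0$, the set $\mathcal Z$ has no isolated point. By \eqref{eq:col}, on $\mathcal Z$ we have $m=F(z)$ and $\dot z=G(z)$, where $F$ and $G$ are the polynomials
\[
F(z):=\frac{(b'-b\ell)'(y)z+\ell'(y)z^2}{b'(y)},\qquad G(z):=F(z)(z-b(y))+(b'-b\ell)(y)z+\ell(y)z^2.
\]
Note that $F(0)=G(0)=0$. Two $C^1$ functions which agree on $\mathcal Z$ have the same derivative there. With $\mathcal D:=G\frac d{dz}$, this gives $\dot m=(\mathcal DF)(z)$ and $\ddot m=(\mathcal D^2F)(z)$ on $\mathcal Z$.

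Since $\dddot c=-4\pi^2\dot c$, the function $m$ solves $\ddot m+3m\dot m+m^3+4\pi^2m=0$. Being analytic and not constant, $m$ takes infinitely many values on $\mathcal Z$. So $F\neq0$, $z$ takes infinitely many values on $\mathcal Z$, and
\[
\mathcal D^2F+3F\,\mathcal DF+F^3+4\pi^2F=0
\]
is an identity between polynomials. Let $F_jz^j$, with $j\geq1$, be the lowest non-zero term of $F$. The coefficient of $z^j$ on the left is $(j^2G'(0)^2+4\pi^2)F_j\neq0$, a contradiction.
\end{proof}

\subsection{Expansion over one period}

Let $X^0$ solve \eqref{eq:ito} with $\eps=0$. Let $\mathcal E$ be the event that $a(X^0)$ is not constant on $[0,\frac14]$, and $\theta(x):=\P_x(\mathcal E)$. The function $\theta$ is positive by the support property, and lower semicontinuous because $\mathcal E$ is an open set of paths. Hence $\theta_R:=\min_{|x|\leq R}\theta(x)>0$. If $a$ is constant on no interval, then $\theta\equiv1$.

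\begin{lemma}\label{lem:exp}
Let $R,\eta>0$. If $\eps$ is small enough, then for all $x\in\R$ and all unit vectors $e$,
\[
\theta_R\one_{|x|\leq R}-\eta(1+x^2)\leq\frac{\E_x\ln|J_1e|}{\frac14\ln(1/\eps)}\leq1+\eta(1+x^2).
\]
\end{lemma}
\begin{proof}
By Proposition \ref{prop:apriori} and \eqref{eq:mom}, the middle term is bounded in absolute value by $C(1+|x|)$ for $\eps\leq\frac12$. This settles all $x$ outside a compact set independent of $\eps$. It is then enough to take sequences $\eps\to0$, $x_\eps\to x$, $e_\eps\to e$ and to prove that every limit point of the middle term lies in $[\theta(x),1]$.

Since $J$ is a functional of the path $X$, we may solve \eqref{eq:ito} with the same $W$ for all $\eps$, and take for $(\mathcal F_t)$ the filtration of $W$. Then $X\to X^0$ in probability, uniformly on $[0,1]$. We write $\xi\lesssim\xi'$ if $\xi/\xi'$ is bounded in probability as $\eps\to0$, and $\xi\asymp\xi'$ if also $\xi'\lesssim\xi$. Put
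\[
\tau:=\eps^{1/8},\qquad t_\pm:=\tfrac12\pm\tau,\qquad h^2:=\int_{t_-}^{t_+}\frac{dt}{c(t)}=\frac1{\sqrt{\eps(1+\eps)}}-O(1/\tau).
\]
Thus $h\sim\eps^{-1/4}=\tau^{-2}$, $c(t_\pm)\asymp\tau^2$, and $c\leq C\tau^2$ on $[t_-,t_+]$. Let $(p,q)$ be the solution of \eqref{eq:pq} which corresponds to $(u_0,v_0)=e_\eps$. Its initial value $\hat e_\eps$ converges to some $\hat e\neq0$. Write $(p_\pm,q_\pm)$ for its value at $t_\pm$, and
\[
\Sigma:=h|p_-|+|q_-|.
\]

\emph{Step 1: the interval $[0,t_-]$.} For any solution of \eqref{eq:pq} and any $\eps\geq0$, the variable $\tilde q:=\sqrt c\,q$ satisfies, on $[0,\frac12)$,
\[
dp=\left(\sqrt c\,a'\tilde q+\tfrac12ca''p\right)dt+\sqrt c\,\alpha p\,dW,\qquad
d\tilde q=\left((\tfrac m2+b')\tilde q+\tfrac12\sqrt c\,b''p\right)dt+\beta p\,dW.
\]
All coefficients are bounded uniformly in $\eps$, except $m$, which is non-positive. By It\^o's formula and Gronwall's lemma, for deterministic data at time $s$ and $s\leq t\leq t'<\frac12$,
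\begin{equation}\label{eq:step1}
\E[p_t^2+\tilde q_t^2]\leq C(p_s^2+\tilde q_s^2),\qquad \E[(p_{t'}-p_t)^2]\leq C(t'-t)(p_s^2+\tilde q_s^2).
\end{equation}

Consider first $\eps=0$. By \eqref{eq:step1}, the first row of $\hat J_{s,t}$ converges in $L^2$, as $t\uparrow\frac12$, to a linear form $\Pi_s$ which is measurable with respect to $(X^0_t)_{t\geq s}$. We have $\Pi_s=\Pi_t\circ\hat J_{s,t}$, so $\P(\Pi_t=0)$ does not depend on $t$. Since $\Pi_t(1,0)\to1$ in $L^2$ as $t\uparrow\frac12$, this probability is zero. Lemma \ref{lem:atom} with $t_1=\frac14$ now gives $\Pi_0(\hat e)\neq0$ almost surely on $\mathcal E$.

Return to $\eps\to0$. For fixed $t<\frac12$, $\hat J_{0,t}$ converges in probability to its value at $\eps=0$, by \eqref{eq:uv}. With \eqref{eq:step1}, this implies that $p_-\to\Pi_0(\hat e)$ in probability. By \eqref{eq:step1} again, the first row of $\hat J_{0,t_-}$ has norm $\lesssim1$ and the second has norm $\lesssim1/\tau$. Liouville's formula gives
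\[
\det\hat J_{0,t_-}=\frac{a(X_{t_-})}{a(x_\eps)}\exp\int_0^{t_-}(b'-b\ell)(X_t)dt\asymp1.
\]
Computing this determinant from the images of $\hat e_\eps$ and of an orthogonal vector, we get $1\lesssim|p_-|/\tau+|q_-|$. Altogether,
\begin{equation}\label{eq:Sigma}
1\lesssim\Sigma\lesssim h\qquad\text{and}\qquad h\one_{\mathcal E}\lesssim\Sigma.
\end{equation}

\emph{Step 2: the interval $[t_-,t_+]$.} The variable $\hat p:=hp$ satisfies
\[
d\hat p=\left(hc\,a'q+\tfrac12ca''\hat p\right)dt+\sqrt c\,\alpha\hat p\,dW,\qquad
dq=\left(b'q+\tfrac1{2h}b''\hat p\right)dt+\frac{\beta\hat p}{h\sqrt c}\,dW.
\]
Here $hc$ is bounded and $(h^2c)^{-1}$ has integral one. Gronwall's lemma gives $\E[\hat p_t^2+q_t^2\,|\,\mathcal F_{t_-}]\leq C\Sigma^2$, and then $\E[(\hat p_t-hp_-)^2\,|\,\mathcal F_{t_-}]\leq C\tau\Sigma^2$. Since $\beta$ is bounded and Lipschitz, It\^o's isometry yields
\[
\frac{q_+-q_--\beta(X_{t_-})\,hp_-\,\mathcal N}{\Sigma}\to0\ \text{ in }L^2,\qquad \mathcal N:=\frac1h\int_{t_-}^{t_+}\frac{dW_t}{\sqrt{c(t)}}.
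\]
The variable $\mathcal N$ is standard Gaussian and independent of $\mathcal F_{t_-}$. Moreover, $|\beta|\geq\kappa/\sqrt{a_+}$, and $\sup_{|y|+|y'|=1}\P(|y+y'\mathcal N|\leq\delta)\to0$ as $\delta\to0$. Therefore $|q_+|\asymp\Sigma$. In addition, $|p_+|/\sqrt{c(t_+)}\lesssim\Sigma/(h\tau)\asymp\tau|q_+|$.

\emph{Step 3: the interval $[t_+,1]$.} The variable $\tilde p:=p/\sqrt c$ satisfies
\[
d\tilde p=\left(\sqrt c\,a'q+\tfrac12(ca''-m)\tilde p\right)dt+\sqrt c\,\alpha\tilde p\,dW,\qquad
dq=\left(b'q+\tfrac12\sqrt c\,b''\tilde p\right)dt+\beta\tilde p\,dW,
\]
and now $m\geq0$. As in Step 1,
\[
\E[\tilde p_t^2+q_t^2\,|\,\mathcal F_{t_+}]\leq C(\tilde p_{t_+}^2+q_+^2),\qquad \E[(q_t-q_+)^2\,|\,\mathcal F_{t_+}]\leq C(t-t_+)(\tilde p_{t_+}^2+q_+^2).
\]
By Step 2, $\tilde p_{t_+}/q_+\to0$ in probability. The first bound thus gives $|(p_1,q_1)|\lesssim|q_+|$. For fixed $s\in(0,\frac12)$, the second gives $|q_{1/2+s}|\geq|q_+|/2$ with probability at least $1-Cs-o(1)$. The inverse of $\hat J_{1/2+s,1}$ is bounded in probability, and $s$ is arbitrary. Hence $|q_+|\lesssim|(p_1,q_1)|$.

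We have shown that $|J_1e_\eps|\asymp|(p_1,q_1)|\asymp\Sigma$. By \eqref{eq:Sigma}, the ratio $\ln|J_1e_\eps|/\ln h$ lies between $\one_{\mathcal E}$ and $1$, up to errors which vanish in probability. It is bounded in $L^2$ by Proposition \ref{prop:apriori}, and $\ln h\sim\frac14\ln(1/\eps)$. Taking expectations ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
When $X_0$ has law $\mu$, the sequence $(J_{n,n+1})$ is stationary and ergodic, and $\ln\|J_1^{\pm1}\|$ is integrable by Proposition \ref{prop:apriori}. Oseledets' theorem \cite[Theorem 3.4.1]{Arn} provides a real number $\lambda(\eps)$ and a non-zero linear form $\Pi$, measurable with respect to the path, such that almost surely $n^{-1}\ln|J_ne|\to\lambda(\eps)$ for all $e\notin\ker\Pi$.

Now start from $x$ and take $e=(0,1)$. For each integer $j\geq1$, the law of $X_j$ is absolutely continuous with respect to $\mu$, so the previous statement applies to the path after time $j$. By Lemma \ref{lem:atom}, $n^{-1}\ln|J_ne|\to\lambda(\eps)$ almost surely on the event that $a(X)$ is not constant on $[0,j]$. The union of these events has probability one, by the ergodic theorem. Since $X_n^*=o(n)$ almost surely by \eqref{eq:mom}, Proposition \ref{prop:apriori} extends the limit to real times, and the passage from $(u,v)$ to $(p,q)$ does not affect it.

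The sequence $n^{-1}\ln|J_ne|$ is bounded in $L^2$, so its mean also tends to $\lambda(\eps)$. Apply Lemma \ref{lem:exp} to each term $\ln(|J_{n+1}e|/|J_ne|)$, conditionally on $\mathcal F_n$. Since $\limsup_n\E[X_n^2]\leq V$, we get, for small $\eps$,
\[
\theta_R\left(1-V/R^2\right)-\eta(1+V)\leq\frac{\lambda(\eps)}{\frac14\ln(1/\eps)}\leq1+\eta(1+V).
\]
As $R$ and $\eta$ are arbitrary, this proves (i).
\end{proof}

\subsection{Repulsion between two solutions}

By \eqref{eq:SD}, $\xi_n:=(X_n,S_n\bmod1,D_n)$ is a homogeneous $(\mathcal F_n)$-Markov chain on
\[
\mathcal X:=\R\times\big((\R/\Z\times\R)\setminus\{(0,0)\}\big).
\]
For $\xi=(x,S,D)$, let $\delta(\xi)$ be the minimum of $\frac12$ and of the Euclidean distance from $(S,D)$ to $\Z\times\{0\}$. From here on, constants may depend on $\eps$ unless otherwise stated.

\begin{lemma}\label{lem:drift}
There is $\theta_*>0$, independent of $\eps$, such that the following holds for small $\eps$, with $g:=\theta_*\ln(1/\eps)$. There are $A_1,A_2,C>0$ and a compact set $\mathcal K\subset\mathcal X$ such that $U(\xi):=\ln(1/\delta(\xi))+A_1x^2+A_2|D|$ satisfies
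\begin{equation}\label{eq:drift}
\E_\xi[U(\xi_1)]-U(\xi)\leq-g/2+C\one_{\mathcal K}(\xi),\qquad\xi\in\mathcal X.
\end{equation}
The increments $U(\xi_{n+1})-U(\xi_n)$ are bounded in $L^2$, uniformly in $n$ and for bounded $|x|+|D_0|$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:exp} with $R^2=24V$ and $\eta=\theta_R/(2R^2)$, and use $\one_{|x|\leq R}\geq1-x^2/R^2$. With $\theta_*:=\theta_R/8$, we obtain, for small $\eps$,
\begin{equation}\label{eq:gain}
\E_x\ln|J_1e|\geq g\left(1-\frac{x^2}{8V}\right)\quad\text{for all } x \text{ and all unit vectors } e.
\end{equation}
Fix such an $\eps$. Where $\delta<\frac12$, the field in \eqref{eq:SD} has norm at most $C(1+|X|)\delta$. Furthermore, $\dot D=\rho\,(b(X+D)-b(X))+(\rho-1)b(X)$, and $\rho$ lies between two positive constants. Hence, for some $\kappa'\in(0,1)$,
\begin{equation}\label{eq:crude}
\left|\ln\frac{\delta(\xi_1)}{\delta(\xi_0)}\right|\leq C(1+X_0^*),\qquad |D_1|\leq(1-\kappa')|D_0|+C(1+X_0^*).
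\end{equation}
Together with \eqref{eq:mom}, this gives the claim on the increments.

Suppose that $x_j\to x$ and $(S_0,D_0)=\delta_je_j$, with $\delta_j\to0$ and unit vectors $e_j\to e$. Solving \eqref{eq:ito} with a fixed $W$, we get $\delta(\xi_1)/\delta_j\to|J_1e|$ in probability. The logarithms converge in $L^1$ by \eqref{eq:crude}. Use this, \eqref{eq:gain} and compactness for bounded $x$ and small $\delta$, and use \eqref{eq:crude} in all other cases. This yields $\delta_0>0$ such that
\[
\E_\xi\ln\frac{\delta(\xi)}{\delta(\xi_1)}\leq-\frac{7g}8+\frac{gx^2}{8V}+C\one_{\delta(\xi)\geq\delta_0},\qquad\xi\in\mathcal X.
\]
Take $A_1:=g/(4V(1-e^{-\kappa}))$ and $A_2$ small. By \eqref{eq:mom} and \eqref{eq:crude},
\[
A_1(\E_x[X_1^2]-x^2)\leq\frac g4-\frac{gx^2}{4V},\qquad A_2(\E_\xi|D_1|-|D_0|)\leq\frac g8+\frac{gx^2}{16V}-A_2\kappa'|D_0|.
\]
The three bounds add up to $-\frac g2+C\one_{\delta\geq\delta_0}-\frac{gx^2}{16V}-A_2\kappa'|D_0|$. This gives \eqref{eq:drift} with $\mathcal K=\{\delta\geq\delta_0,\ |x|+|D|\leq C'\}$ and $C'$ large.
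\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(iii)]
We may assume that $K\geq1$. Take $\eps$ so small that Lemma \ref{lem:drift} applies and $g>6K/\gamma$. Let $\ov x=x+y$ and $n_y:=\lceil3g^{-1}\ln(1/y)\rceil$. Let $E_y$ be the event that $\xi_n\notin\mathcal K$ for all $n\leq n_y$.

We have $U\geq0$ and $U(\xi_0)=\ln(1/y)+O(1)$. By \eqref{eq:drift}, on $E_y$, the martingale part of $U(\xi_n)$ is at least $\frac12\ln(1/y)-O(1)$ at time $n_y$. Its variance is $O(\ln(1/y))$. Hence $\P(E_y)\to0$ as $y\to0$.

Almost surely, $\sup_te^{-t}|X_t|<\infty$. On the event that the supremum in (iii) is finite, there is therefore a finite $\Xi$ such that, for all $t$ and $y$,
\[
|\Lambda_t-\ov\Lambda_t|+|Y_t-\ov Y_t|\leq\Xi e^{Kt}y^\gamma,\qquad|b(\ov X_t)|\leq\Xi e^{Kt}.
\]
By \eqref{eq:defSD}, $|S_t|\leq|\Lambda_t-\ov\Lambda_t|/(\eps a_-)$, and $|D_t|\leq|Y_t-\ov Y_t|+\Xi e^{K(t+1)}|S_t|$ when $|S_t|\leq1$. Thus $\sup_{t\leq n_y}(|S_t|+|D_t|)=O(y^{\gamma-6K/g})\to0$, and $E_y$ occurs for all small $y$. By Fatou's lemma, the event under consideration is negligible.
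\end{proof}

\subsection{The difference of the clocks as a martingale}

Fix $\eps$ such that Lemma \ref{lem:drift} applies, and define
\[
k(t,x):=\int_t^\infty c(s)\,\partial_xP_{t,s}a(x)\,ds.
\]
By \eqref{eq:lip}, $k$ is bounded and continuous, and it is $1$-periodic in $t$. The backward Kolmogorov equation shows that
\begin{equation}\label{eq:k}
\partial_tk+\partial_x\left(bk+\tfrac12ca\,\partial_xk+ca\right)=0
\end{equation}
in the sense of distributions, so $k$ is smooth by parabolic regularity. By \eqref{eq:k}, there is a function $\Phi$ with $\partial_x\Phi=k$ and $\partial_t\Phi=-(bk+\frac12ca\,\partial_xk+ca)$. It\^o's formula and a change of time give
\[
\Lambda_t+\Phi(t,X_t)-\Phi(0,x)=\int_0^{\Lambda_t}k(T_r,Z_r)dB_r,
\]
and the same identity holds with bars. Since $\Phi$ is uniformly Lipschitz in space, subtraction gives, for $t\geq1$,
\begin{equation}\label{eq:upper}
\E[(\Lambda_t-\ov\Lambda_t)^2]\leq Ct.
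\end{equation}
Replacing the upper limit $\ov\Lambda_t$ by $\Lambda_t$ in the second stochastic integral creates an error whose second moment is at most $C\E|\Lambda_t-\ov\Lambda_t|$. Therefore, for $t\geq1$,
\begin{equation}\label{eq:N}
\E[(\Lambda_t-\ov\Lambda_t-N_t)^2]\leq C\sqrt t,\qquad N_t:=\int_0^t\big[k(s,X_s)-k(s+S_s,X_s+D_s)\big]\sqrt{c(s)a(X_s)}\,dW_s.
\end{equation}
The formula for $N$ makes sense for every initial state $\xi\in\mathcal X$.

\begin{lemma}\label{lem:var}
The function $\Psi(\xi):=\E_\xi[N_1^2]$ is continuous and positive on $\mathcal X$.
\end{lemma}
\begin{proof}
Continuity follows by dominated convergence. Suppose that $\Psi(x,S_0,D_0)=0$. By the support property, $k(t,X_t)=k(t+S_t,X_t+D_t)$ on $[0,1]$ for every continuous path $X$ issued from $x$. Any piecewise continuous path is a bounded almost everywhere limit of such paths taking a prescribed value $y$ at a given time $t>0$, and the solutions of \eqref{eq:SD} converge. Hence, for every piecewise continuous driving path,
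\begin{equation}\label{eq:rigid}
k(t,y)=k(t+S_t,y+D_t),\qquad 0<t<1,\ y\in\R.
\end{equation}

We claim that $c(t)\neq c(t+S_t)$ on some open interval $I\subset(0,1)$, for some continuous path issued from $x$. Otherwise, for every such path and every $t$, either $S_t\in\Z$ or $2t+S_t\in\Z$. As $2t+S_t$ is strictly increasing, $S$ must be a constant integer. Then $\rho\equiv1$, that is, $a(X_t)=a(X_t+D_t)$. The same approximation shows that $D_t$ is a period of $a$. The periods of $a$ form a discrete set, so $D$ is constant. Then $0=\dot D=b(X+D_0)-b(X)$ forces $D_0=0$, which is excluded in $\mathcal X$.

Fix such a path and $t\in I$. Replace the path after time $t$ by a constant $z$ and take the right derivative of \eqref{eq:rigid} at $t$. With $\rho(z)$ denoting the value of $\rho$ at $X=z$, we get
\[
\partial_tk(t,y)=\rho(z)\,\partial_tk(t+S_t,y+D_t)+\big[\rho(z)b(z+D_t)-b(z)\big]\,\partial_xk(t+S_t,y+D_t).
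\]
Since $\ln a$ is bounded, the continuous function $\ln a(z)-\ln a(z+D_t)$ cannot stay away from zero on a half-line. So there are $z_j\to+\infty$ with $\rho(z_j)\to c(t)/c(t+S_t)\neq1$. The bracket equals $(\rho(z_j)-1)b(z_j)+O(1)$, which is unbounded. Consequently $\partial_xk(t+S_t,\cdot)=0$, and by \eqref{eq:rigid}, $k(t,y)=k(t)$ does not depend on $y$ for $t\in I$.

Equation \eqref{eq:k} becomes $\dot k(t)+b'(y)k(t)+c(t)a'(y)=0$ on $I\times\R$. Averaging over $y\in[0,L]$ and letting $L\to\infty$ along a subsequence, we find $\dot k+b_0k=0$ for some constant $b_0$. Thus $c(t)a'(y)=(b_0-b'(y))k(t)$. Choosing $y$ with $a'(y)\neq0$, we see that $c$ is proportional to $e^{-b_0t}$ on $I$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
Since $x\neq\ov x$, we have $\xi_0\in\mathcal X$. The upper bound follows from \eqref{eq:upper}. By \eqref{eq:N}, it remains to show that no limit in law of $N_t/\sqrt t$, along a sequence $t\to\infty$, has an atom at zero.

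By Lemma \ref{lem:var}, $\Psi\geq(\min_{\mathcal K}\Psi)\one_{\mathcal K}$ with $\min_{\mathcal K}\Psi>0$. Summing \eqref{eq:drift} and using $U\geq0$, we find $\gamma_0>0$ such that, for all integers $j\leq n$,
\begin{equation}\label{eq:lower}
\E[(N_n-N_j)^2\,|\,\mathcal F_j]=\sum_{i=j}^{n-1}\E[\Psi(\xi_i)\,|\,\mathcal F_j]\geq\gamma_0(n-j)-C\,U(\xi_j).
\end{equation}
Since $U$ is bounded on $\mathcal K$, Lemma \ref{lem:drift} also shows that $\E[U(\xi_{j+1})^2-U(\xi_j)^2]$ is bounded above. Hence $\E[U(\xi_j)]=O(\sqrt j)$.

The bracket of $N$ has a bounded derivative. By the Burkholder--Davis--Gundy inequalities, the processes $(N_{st}/\sqrt t)_{s\in[0,1]}$ are tight in $C[0,1]$ and have bounded moments of all orders. Let $N^\infty$ be a limit point as $t\to\infty$ and let $(\mathcal H_s)$ be its natural filtration. Testing against non-negative bounded continuous functionals of the past, and using \eqref{eq:lower}, we see that $\Delta_s:=N^\infty_1-N^\infty_s$ satisfies
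\[
\E[\Delta_s|\mathcal H_s]=0,\qquad\E[\Delta_s^2|\mathcal H_s]\geq\gamma_0(1-s),\qquad\E[\Delta_s^4|\mathcal H_s]\leq C(1-s)^2.
\]
By the Cauchy--Schwarz inequality, for $s<1$,
\[
\P(N_1^\infty\neq0\,|\,\mathcal H_s)\geq\frac{\E[(N^\infty_1)^2|\mathcal H_s]^2}{\E[(N^\infty_1)^4|\mathcal H_s]}\geq\frac{\big((N^\infty_s)^2+\gamma_0(1-s)\big)^2}{8\big((N^\infty_s)^4+C(1-s)^2\big)}\geq\frac18\min\left\{1,\frac{\gamma_0^2}C\right\}.
\]
Because $N^\infty$ is continuous, the left-hand side converges to $\one_{N_1^\infty\neq0}$ as $s\uparrow1$. Therefore $N^\infty_1\neq0$ almost surely.
\end{proof}

\begin{remark}
The thresholds $\eps_0$ and $\eps_1$ come from compactness arguments and are not explicit. We have not determined the sign of $\lambda(\eps)$ when $\eps$ is not small.
\end{remark}

\end{document}
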